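# STRONG CONVERGENCE AND SHARP RESIDUAL BOUNDS FOR GENERALIZED HYBRID MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $(\alpha,\beta)$-generalized hybrid self-mapping of a closed convex subset of a Hilbert space, and suppose that $T$ has a fixed point. We give an iteration of Halpern's type which converges strongly to the fixed point $Pu$ nearest to its starting point $u$. Its residual after $N$ evaluations of $T$ is at most $(2\sqrt\kappa+o(1))\|u-Pu\|/N$, where $\kappa\ge1$ is an explicit function of $(\alpha,\beta)$. For $(\alpha,\beta)=(\kappa,\kappa-1)$, which includes the nonspreading and hybrid mappings, we prove that in infinite dimensions no deterministic method has a better worst-case order or leading constant.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* Hilbert space, generalized hybrid mapping, Halpern's iteration, strong convergence, residual, lower bound.

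## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. When $F(T)$ is nonempty, closed and convex, $P$ denotes the metric projection onto it. The following result on the iteration of Halpern [5] is due to Wittmann [19], and the estimate in it to Lieder [11].

**Theorem 1.1.** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. If $x_1=u\in C$ and $x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n$, then $x_n\to Pu$ and $\|x_n-Tx_n\|\le2\|u-Pu\|/n$.*

The order $1/n$ had been obtained by Sabach and Shtern [15] with other coefficients. Park and Ryu [14] proved that no deterministic method improves on Lieder's bound.

Kocourek, Takahashi and Yao [8] call $T$ *$(\alpha,\beta)$-generalized hybrid*, where $\alpha,\beta\in\mathbb R$, if
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2\tag{1.1}$$
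for all $x,y\in C$. The pairs $(1,0)$, $(2,1)$ and $(\frac32,\frac12)$ give the nonexpansive, nonspreading [9] and hybrid [16] mappings. A generalized hybrid mapping need not be continuous. Extending a theorem of Kurokawa and Takahashi [10], Hojo and Takahashi [7, Theorem 4.1] obtained strong convergence by inserting Cesàro means into Halpern's iteration.

**Theorem 1.2.** *Let $T:C\to C$ be generalized hybrid with $F(T)\neq\emptyset$, let $u,x_1\in C$, and let*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,\qquad z_n=\frac1n\sum_{k=0}^{n-1}T^kx_n,$$
*where $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n\to Pu$ and $z_n\to Pu$.*

They left open whether Halpern's iteration itself converges. Later work extended Theorem 1.2 to wider classes of mappings [6], or replaced the means by a proper convex combination of $x_n$ and $Tx_n$; see Takahashi, Wong and Yao [17] and, for nonspreading mappings, [3].

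These results are qualitative. Put $R=\|u-Pu\|$ and let $N$ count the evaluations of $T$. The proof of Theorem 1.2 yields $\|z_n-Tz_n\|=O(n^{-1/2})$, which is $O(N^{-1/4})$. The best bound for the whole class that we know of in the literature is $2R/\sqrt N$. It holds for the best of $N$ Krasnosel'skii iterates of any quasi-nonexpansive mapping, and these iterates need not converge strongly.

In this paper we reach the limit $Pu$ of Theorem 1.2, under the same hypotheses on $T$, with residual $O(1/N)$. Define
$$\kappa=\kappa(\alpha,\beta)=\begin{cases}\max\Big\{1,\dfrac{2\alpha}{1+\alpha-\beta}\Big\}&\text{if }1+\alpha-\beta>0,\\[2mm] 1&\text{otherwise.}\end{cases}\tag{1.2}$$
Our iteration consists of the iteration in Theorem 1.1 followed by $o(n)$ finishing steps. It uses only convex combinations and comparisons of residuals, and it does not depend on $\alpha$, $\beta$ or $R$. The main result, Theorem 3.3, says that it converges strongly to $Pu$ with residual at most
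$$\big(2\sqrt\kappa+o(1)\big)\frac RN,$$
where the $o(1)$ term depends only on $\kappa$ and $N$. Along the way we see that Halpern's iteration itself converges when $x_1=u$ and $\alpha_n=1/(n+1)$.

In Section 4 we show that, in infinite dimensions, every deterministic method has residual at least
$$\frac{2\sqrt\kappa\,R}{\sqrt{(N+1)(N+\kappa)}}$$
for some $(\kappa,\kappa-1)$-generalized hybrid mapping. So the optimal leading constant, which is $2$ for nonexpansive mappings, is $\sqrt6$ for hybrid mappings and $2\sqrt2$ for nonspreading mappings.

## 2 Preliminaries

We write $E=I-T$ throughout. A generalized hybrid mapping with a fixed point is quasi-nonexpansive, that is, $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$. Hence its orbits are bounded and $F(T)$ is closed and convex; see [7]. We use two classical facts.

**Lemma 2.1** (Kirszbraun–Valentine [18]). *A nonexpansive mapping from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.*

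**Lemma 2.2** (Minty [12]). *If $A:H\to H$ is monotone and continuous and $\mu>0$, then $I+\mu A$ is surjective.*

Put
$$D(x,y)=\|x-y\|^2-\|Tx-y\|^2=\|x\|^2-\|Tx\|^2-2\langle Ex,y\rangle .$$
Then $\|x-y\|^2-\|Tx-Ty\|^2=D(x,y)+D(y,x)+2\langle Ex,Ey\rangle$, and (1.1) is equivalent to
$$D(y,x)+(\alpha-\beta)D(x,y)+2\alpha\langle Ex,Ey\rangle\ge0.\tag{2.1}$$
In particular, $T$ is $(\kappa,\kappa-1)$-generalized hybrid if and only if
$$\|Tx-Ty\|^2\le\|x-y\|^2+2(\kappa-1)\langle Ex,Ey\rangle\tag{2.2}$$
for all $x,y$. These are the $\lambda$-hybrid mappings of Aoyama, Iemoto, Kohsaka and Takahashi [2], with $\lambda=2-\kappa$. An equivalent form of (2.2) is
$$2\langle Ex-Ey,x-y\rangle\ge\kappa\|Ex-Ey\|^2-(\kappa-1)\big(\|Ex\|^2+\|Ey\|^2\big).\tag{2.3}$$

The next lemma reduces (1.1) to (2.2). Its main case is a simple symmetrization. See also [1] for a discussion of the two classes.

**Lemma 2.3.** *Let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $F(T)\ne\emptyset$. Then (2.2) holds with $\kappa$ given by (1.2).*

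*Proof.* We may assume that $T\neq I$ and $T0=0$. Put $\gamma=\alpha-\beta$. Taking $y=x\notin F(T)$ in (2.1) gives $2\alpha\ge1+\gamma$. Adding (2.1) to the same inequality with $x$ and $y$ interchanged, we get
$$(1+\gamma)\big(\|x-y\|^2-\|Tx-Ty\|^2\big)+2(2\alpha-1-\gamma)\langle Ex,Ey\rangle\ge0.\tag{2.4}$$
This proves the lemma if $\gamma>-1$. Let $\gamma\le-1$. We must show that $T$ is nonexpansive.

Suppose first that $2\alpha=1+\gamma$, so that $\beta=1-\alpha$ and $\alpha\le0$. Taking $y=Tx$ in (1.1) gives
$$(1-\alpha)\|x-T^2x\|^2\le\alpha\big(\|Ex\|^2-\|ETx\|^2\big).\tag{2.5}$$
If $\alpha=0$, then $T^2=I$, and (1.1) applied to $Tx$ and $y$ says that $T$ is nonexpansive. If $\alpha<0$, then $\|Tx-Ty\|\ge\|x-y\|$ by (2.4). The sequence $\|T^kx-T^{k+2}x\|$ is therefore nondecreasing, and it is square summable by (2.5). Hence $T^2=I$, and $\|x-y\|=\|T^2x-T^2y\|\ge\|Tx-Ty\|$.

Suppose next that $2\alpha>1+\gamma$. We derive the contradiction $T=I$. Taking $y=0$ in (2.1) gives $\|Tx\|\ge\|x\|$. Hence $\|Tx\|=\|x\|$ and $\langle Ex,Tx\rangle=-\frac12\|Ex\|^2$. With $g=-\gamma\ge1$, inequality (2.1) becomes
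$$g\langle Ex,y\rangle-\langle Ey,x\rangle+\alpha\langle Ex,Ey\rangle\ge0.\tag{2.6}$$
Multiply (2.6) by $g$, add (2.6) with $x$ and $y$ interchanged, and divide by $g+1$. This gives
$$(g-1)\langle Ex,y\rangle+\alpha\langle Ex,Ey\rangle\ge0.\tag{2.7}$$
There are three cases.

(a) Let $\alpha\le0$. Then $2|\alpha|<g-1$, and (2.7) with $y=Tx$ gives $\|Ex\|\le\frac{2|\alpha|}{g-1}\|ETx\|$. Iterating along the bounded orbit of $x$ gives $Ex=0$.

(b) Let $\alpha>0$ and $g>1$. By (2.7), the bounded sequence $s_l=\langle Ex,T^lx\rangle$ satisfies $s_{l+1}\le(1+\frac{g-1}\alpha)s_l$. So $s_1=-\frac12\|Ex\|^2$ cannot be negative, and $Ex=0$.

(c) Let $\alpha>0$ and $g=1$. Then $\langle Ex,Ey\rangle\ge0$ for all $x,y$, so
$$\|T^mx-T^lx\|^2\le\|T^mx-x\|^2-\|T^lx-x\|^2\qquad(l\le m).$$
Thus $T^lx$ converges strongly to some $q$, and $ET^lx\to0$. Applying (2.6) to $(T^lx,y)$ and to $(y,T^lx)$ and letting $l\to\infty$, we get $\langle Ey,q\rangle=0$. Hence $\|Ty-q\|=\|y-q\|$ for all $y\in C$. It follows that $\|x-q\|=\|Tx-q\|=\lim_l\|T^lx-q\|=0$, so $Ex=0$. ∎

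The following lemma compares $E$ with a Lipschitz continuous monotone operator. It is used for both the upper and the lower bound.

**Lemma 2.4.** *Let $\kappa\ge1$, let $Y\subset H$ be nonempty, and let $E:Y\to H$ satisfy (2.3) on $Y$. Then there is $A:H\to H$ such that, for all $w,w'\in H$ and $y\in Y$,*
$$2\langle Aw-Aw',w-w'\rangle\ge\kappa\|Aw-Aw'\|^2,\tag{2.8}$$
$$2\langle Ey-Aw,y-w\rangle\ge\kappa\|Ey-Aw\|^2-(\kappa-1)\|Ey\|^2.\tag{2.9}$$
*Moreover, if $0<t\le1$ and $q=w-(\kappa-t)Aw$, then*
$$\|(y-tEy)-(q-tAw)\|^2\le\|y-q\|^2-t(1-t)\|Ey\|^2+t(\kappa-t)\|Aw\|^2.\tag{2.10}$$

*Proof.* Let $\{\delta_y\}$ be the standard basis of $\ell^2(Y)$, and put
$$\hat y=\big(y,\sqrt{\kappa(\kappa-1)}\,\|Ey\|\,\delta_y\big)\in H\oplus\ell^2(Y).$$
For distinct $x,y\in Y$, inequality (2.3) says exactly that
$$\|(x-\kappa Ex)-(y-\kappa Ey)\|\le\|\hat x-\hat y\|.$$
By Lemma 2.1 there is a nonexpansive $U:H\oplus\ell^2(Y)\to H$ with $U\hat y=y-\kappa Ey$. Define $Aw=(w-U(w,0))/\kappa$. Nonexpansiveness of $U$ at the pair $(w,0),(w',0)$ is (2.8), and at the pair $\hat y,(w,0)$ it is (2.9).

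Write $e=Ey$ and $a=Aw$. Adding $2(\kappa-t)\langle e-a,a\rangle$ to both sides of (2.9) gives
$$2\langle e-a,y-q\rangle\ge t\|e-a\|^2+(1-t)\|e\|^2-(\kappa-t)\|a\|^2.$$
Expanding $\|y-q-t(e-a)\|^2$ now gives (2.10). ∎

## 3 Strong Convergence Theorems

We first compare Halpern's iteration for $T$ with the same iteration for the operator of Lemma 2.4. For $t=\frac12$, the iteration below is that of Theorem 1.2 with means of length two. Strong convergence for $t<1$ is known [17]. What we need are the estimates and the case $t=1$. The potential $V_k$ in the proof is the usual one for nonexpansive mappings; compare [4] and [14].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of $H$, and let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $F(T)\neq\emptyset$. Let $\kappa$ be given by (1.2), and let $u\in C$, $R=\|u-Pu\|$ and $0<t\le1$. Define $x_1=u$ and*
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}\big((1-t)x_n+tTx_n\big).$$
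*Then $x_n\to Pu$. If $t<1$, then for all $n\in\mathbb N$,*
$$\frac1n\sum_{k=1}^{n-1}k^2\|x_k-Tx_k\|^2\le\frac{46(\kappa-t)}{t^2(1-t)}R^2.\tag{3.1}$$

*Proof.* Translate so that $u=0$, and put $p=Pu$. By Lemma 2.3 we may take $A$ as in Lemma 2.4 with $Y=C$. Taking $y=w\in F(T)$ in (2.9) shows that $F(T)\subset A^{-1}0$. Put $c=\kappa/t-1\ge0$ and define
$$w_1=0,\qquad a_k=tAw_k,\qquad w_{k+1}=\frac k{k+1}(w_k-a_k).$$

*Step 1: estimates for $\{a_k\}$.* Put $V_k=k(k-1)\|a_k\|^2+2k\langle a_k,w_k\rangle$. We have
$$w_{k+1}-w_k=-\frac1kw_{k+1}-a_k=-\frac1{k+1}(w_k+ka_k).$$
Pairing the first expression with $a_{k+1}$ and the second with $a_k$, we obtain
$$2k(k+1)\langle a_{k+1}-a_k,w_{k+1}-w_k\rangle=V_k-V_{k+1}+k(k+1)\|a_{k+1}-a_k\|^2.$$
By (2.8), the left side is at least $(1+c)k(k+1)\|a_{k+1}-a_k\|^2$. Since $V_1=0$, it follows that
$$V_n+c\sum_{k<n}k(k+1)\|a_{k+1}-a_k\|^2\le0.$$
Also $2\langle a_n,w_n-p\rangle\ge(1+c)\|a_n\|^2$ by (2.8), so
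$$V_n\ge n(n+c)\|a_n\|^2-2nR\|a_n\|\ge-R^2.$$
Consequently,
$$\|a_n\|\le\frac{2R}{n+c},\qquad c\|a_n\|\le R\sqrt{\frac cn},\qquad c\sum_{k=1}^\infty k^2\|a_{k+1}-a_k\|^2\le R^2,\tag{3.2}$$
where the second inequality uses $n+c\ge2\sqrt{nc}$.

*Step 2: comparison of the two sequences.* Put
$$q_k=w_k-ca_k,\qquad d_k=k(x_k-q_k),\qquad b_1=ca_1,\qquad b_{k+1}=c\big((k+1)a_{k+1}-ka_k\big).$$
Then $d_1=b_1$ and
$$d_{k+1}-b_{k+1}=k\big((x_k-tEx_k)-(q_k-a_k)\big).$$
We apply (2.10) with $y=x_k$ and $w=w_k$. Its last term equals $c\|a_k\|^2$, which is at most $4cR^2/k^2$. Since $\|d\|^2\le\|d-b\|^2+2\langle b,d\rangle$ for all $b,d\in H$, we get
$$\|d_{k+1}\|^2+t(1-t)k^2\|Ex_k\|^2\le\|d_k\|^2+4cR^2+2\|b_{k+1}\|\|d_{k+1}\|.\tag{3.3}$$

Fix $n$, and put $X=R\sqrt{cn}$ and $\Delta=\max_{k\le n}\|d_k\|$. By (3.2) and the Cauchy–Schwarz inequality,
$$\sum_{k\le n}\|b_k\|\le c\sum_{k\le n}\|a_k\|+c\sum_{k<n}k\|a_{k+1}-a_k\|\le2X+X.$$
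Summing (3.3) and using $\|d_1\|^2\le2\|b_1\|\Delta$, we have for every $l\le n$
$$\|d_l\|^2+t(1-t)\sum_{k<l}k^2\|Ex_k\|^2\le4X^2+6X\Delta.$$
Hence $\Delta^2\le4X^2+6X\Delta$, which forces $\Delta\le7X$. The right side above is then at most $46X^2$, and (3.1) follows. We also obtain
$$\|x_n-w_n\|\le\frac{\|d_n\|}n+c\|a_n\|\le8R\sqrt{\frac cn}.\tag{3.4}$$

*Step 3: the limit.* By (2.8), $I-tA$ is nonexpansive on $H$. By Theorem 1.1, $\{w_n\}$ converges strongly to the point $w^*$ of $A^{-1}0$ nearest to $u$. Inequality (2.9) with $w=w^*$ says that $\|Ty-w^*\|\le\|y-w^*\|$ for all $y\in C$.

Let $v$ be the metric projection of $w^*$ onto $C$. Taking $y=v$ gives $Tv=v$, and hence $Av=0$. Since $u\in C$, we have $\|u-v\|\le\|u-w^*\|$. Therefore $w^*=v\in F(T)$. As $F(T)\subset A^{-1}0$, we conclude that $w^*=Pu$. By (3.4), $x_n\to Pu$. ∎

Estimate (3.1) already gives the order $1/n$ in a mean square sense. To reach the best constant, we take $t=1$ and postpone the relaxation to a short finishing run.

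Let $v\in C$, $t,\theta\in(0,1]$ and $m\in\mathbb N$. Define
$$y_1=v,\qquad y_{j+1}=\theta v+(1-\theta)\big((1-t)y_j+tTy_j\big).\tag{3.5}$$
Let $Z(v;t,\theta,m)$ be the first of the points $y_1,\dots,y_m$ at which $\|y_j-Ty_j\|$ is smallest. Finding it takes $m$ evaluations of $T$.

**Lemma 3.2.** *Let $C,T,\kappa,u,R$ be as in Theorem 3.1, and let $x_1=u$ and $x_{k+1}=\frac1{k+1}u+\frac k{k+1}Tx_k$. Suppose that $t,\theta\in(0,1)$ and $L:=t/\theta>\kappa$. Then, for all $n,m\in\mathbb N$, the point $z=Z(x_n;t,\theta,m)$ satisfies*
$$\|z-Tz\|^2\le\frac{4R^2}{(1-t)n^2}\Big(\kappa+\frac{2L}{e^{2\theta m}-1}\Big)\Big(1+\frac{16(\kappa-1)n}{(L-\kappa)^2}\Big).\tag{3.6}$$

*Proof.* Take $A$ and $w_n$ from the proof of Theorem 3.1, with relaxation parameter $1$. By (3.2) and (3.4),
$$\|Aw_n\|\le\frac{2R}n,\qquad\|x_n-w_n\|^2\le\frac{64(\kappa-1)R^2}n.$$
Put $\mu=L-\kappa$. By (2.8), $A$ is monotone and Lipschitz continuous, so Lemma 2.2 gives $w\in H$ with $w+\mu Aw=x_n$.

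Write $a=Aw$, $a'=Aw_n$ and $b=(x_n-w_n)/\mu$. Since $w-w_n=\mu(b-a)$, monotonicity gives $\langle a-a',a-b\rangle\le0$. Hence
$$\|a'\|^2+\|b\|^2-\|a\|^2=\|a-a'-b\|^2-2\langle a-a',a-b\rangle\ge0,$$
and so
$$\|a\|^2\le\frac{4R^2}{n^2}\Big(1+\frac{16(\kappa-1)n}{\mu^2}\Big).\tag{3.7}$$

Put $q=w-(\kappa-t)a=x_n-(1-\theta)La$. Then
$$q=\theta x_n+(1-\theta)(q-ta).$$
Let $\{y_j\}$ be given by (3.5) with $v=x_n$, and put
$$s_j=\|y_j-q\|^2,\qquad\Gamma=(1-t)\|Ez\|^2-\kappa\|a\|^2.$$
Since $\|Ez\|\le\|Ey_j\|$ for $j\le m$, inequality (2.10) gives
$$s_{j+1}\le(1-\theta)^2(s_j-t\Gamma)\qquad(1\le j\le m).$$
Multiply by $(1-\theta)^{-2j-2}$ and sum over $j$. As $s_{m+1}\ge0$ and $s_1=(1-\theta)^2L^2\|a\|^2$, we get
$$t\Gamma\sum_{j=1}^m(1-\theta)^{-2j}\le L^2\|a\|^2.$$
The sum is at least $\int_0^me^{2\theta s}\,ds=(e^{2\theta m}-1)/(2\theta)$. Therefore
$$\Gamma\le\frac{2L\|a\|^2}{e^{2\theta m}-1}.$$
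Together with (3.7), this is (3.6). ∎

We can now prove the main theorem.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $F(T)\ne\emptyset$. Let $\kappa$ be given by (1.2). For $u\in C$, define $x_1=u$ and*
$$\begin{cases}x_{n+1}=\dfrac1{n+1}u+\dfrac n{n+1}Tx_n,\\[2mm] z_n=Z\big(x_n;\,t_n,\,t_n^5,\,\lceil n^{6/7}\rceil\big),\qquad t_n=n^{-1/7}.\end{cases}$$
*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $Pu$, and for all $n\ge(2\kappa)^{7/4}$,*
$$\|z_n-Tz_n\|\le\frac{2\|u-Pu\|}n\left(\frac{(\kappa+8t_n)\big(1+64(\kappa-1)t_n\big)}{1-t_n}\right)^{1/2}.\tag{3.8}$$
*The point $z_n$ is computed from $u$ with $N=n-1+\lceil n^{6/7}\rceil$ evaluations of $T$. In terms of $N$,*
$$\|z_n-Tz_n\|\le\big(2\sqrt\kappa+O(N^{-1/7})\big)\frac{\|u-Pu\|}N,$$
*where the implied constant depends only on $\kappa$.*

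*Proof.* Theorem 3.1 gives $x_n\to Pu$. Since $T$ is quasi-nonexpansive, induction in (3.5) shows that $\|y_j-Pu\|\le\|v-Pu\|$ for all $j$. Hence $\|z_n-Pu\|\le\|x_n-Pu\|\to0$.

Let $n\ge(2\kappa)^{7/4}$. We apply Lemma 3.2 with $t=t_n<1$, $\theta=t^5$ and $m=\lceil t^{-6}\rceil$. Then $L=t^{-4}\ge2\kappa$ and $\theta m\ge1/t$. From $e^s-1\ge s^5/120$ for $s\ge0$, we get
$$\frac{2t^{-4}}{e^{2/t}-1}\le8t.\tag{3.9}$$
Moreover,
$$\frac{16(\kappa-1)n}{(L-\kappa)^2}\le\frac{64(\kappa-1)n}{L^2}=64(\kappa-1)t.$$
This proves (3.8).

Computing $x_n$ takes $n-1$ evaluations and the finishing run takes $m$ more. The points $z_1,\dots,z_{n-1}$ are not needed. Since $n\le N\le n(1+t_n)$, the last assertion follows from (3.8). ∎

The cases $\kappa=2$ and $\kappa=\frac32$ read as follows.

**Theorem 3.4.** *Let $T:C\to C$ have a fixed point, and define $z_n$ and $N$ as in Theorem 3.3. If $T$ is nonspreading, then $z_n\to Pu$ and*
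$$\|z_n-Tz_n\|\le\big(2\sqrt2+O(N^{-1/7})\big)\frac{\|u-Pu\|}N.$$
*If $T$ is hybrid, the same holds with $\sqrt6$ in place of $2\sqrt2$.*

*Proof.* Apply Theorem 3.3 with $(\alpha,\beta)=(2,1)$ and $(\frac32,\frac12)$. ∎

## 4 Optimality Theorems

In this section $H$ is infinite-dimensional and $u\in H$ is fixed. A *deterministic method with $N$ evaluations* chooses a point $x_1\in H$ and then points
$$x_{k+1}=\phi_k(Tx_1,\dots,Tx_k),\qquad k=1,\dots,N.$$
Its output is $x_{N+1}$. The point $x_1$ and the mappings $\phi_k:H^k\to H$ are arbitrary, and they may depend on $u$, $N$, $\kappa$ and $R$.

We use the resisting oracle technique of Nemirovsky and Yudin [13]. For $\kappa=1$ the construction is the shift example of Park and Ryu [14]. The terms containing $\kappa-1$ produce the factor $\sqrt\kappa$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and let $\kappa\ge1$, $R>0$ and $N\in\mathbb N$. For every deterministic method with $N$ evaluations, there is a $(\kappa,\kappa-1)$-generalized hybrid mapping $T:H\to H$ with a fixed point $p$ such that $\|u-p\|=R$ and*
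$$\|x_k-Tx_k\|\ge\frac{2\sqrt\kappa\,R}{\sqrt{(N+1)(N+\kappa)}}\qquad(k=1,\dots,N+1).\tag{4.1}$$

*Proof.* Assume that $u=0$. Put $n=N+1$, $c=\kappa-1$ and $\rho=R/\sqrt n$.

*Step 1: the values at the chosen points.* For $k=1,\dots,n$, once the method has produced $x_k$, choose orthonormal vectors $e_k,f_k$ orthogonal to $x_1,\dots,x_k$ and to all $e_j,f_j$ with $j<k$. Let $H_k=\operatorname{span}\{e_1,\dots,e_k\}$, with $H_0=\{0\}$, and let $Q_k$ be the orthogonal projection onto $H_k$. Let $S$ be the linear shift $Se_j=e_{j+1}$. At this stage it is defined on $H_{k-1}$.

If $x_k$ equals an earlier point, we keep the value already assigned. Otherwise we call $k$ *new*, and we let $w_k\in H_{k-1}$ solve
$$w_k+cQ_{k-1}(w_k-Sw_k-2\rho e_1)=Q_{k-1}x_k.$$
This system is triangular with diagonal entries $\kappa$, so it has a unique solution. Put
$$h_k=w_k-Sw_k-2\rho e_1\in H_k,\qquad g_k=Q_{k-1}h_k,$$
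$$b_k=\frac1\kappa(x_k-Q_{k-1}x_k),\qquad\xi_k=\sqrt c\,\|g_k\|f_k.$$
Then $x_k=(w_k+cg_k)+\kappa b_k$. We define
$$Ex_k=h_k+(b_k+\xi_k),\qquad Tx_k=x_k-Ex_k.$$

After the last step, put $Se_n=-e_1$, so that $S$ is a linear isometry of $H_n$. Put $p=\rho(e_1+\dots+e_n)$ and $Ep=0$. We have $\|p\|=R$, and $p\neq x_k$ for all $k$ because $x_k\perp e_n$. Since $(I-S)p=2\rho e_1$,
$$h_k=(I-S)(w_k-p).\tag{4.2}$$
The vectors $w_k,h_k,g_k,p$ lie in $H_n$, while $b_k$ and $\xi_k$ lie in $H_n^\perp$.

*Step 2: verification of (2.3).* Let $Y=\{x_1,\dots,x_n,p\}$. Inequality (2.3) says that
$$B(x,y):=2\langle Ex-Ey,x-y\rangle+2\kappa\langle Ex,Ey\rangle-\|Ex\|^2-\|Ey\|^2\ge0.$$
This is clear when $x=y$. For the other pairs we use two elementary facts. First,
$$2\langle(I-S)v,v\rangle=\|(I-S)v\|^2\qquad(v\in H_n).\tag{4.3}$$
Second, suppose that $v=b+\xi$ and $v'=b'+\xi'$, where $\xi\perp b$ and $\xi'$ is orthogonal to $b$, $b'$ and $\xi$. Then
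$$\langle v-v',b-b'\rangle+\langle v,v'\rangle=\|b\|^2+\|b'\|^2-\langle b,b'\rangle\ge\tfrac12\big(\|b\|^2+\|b'\|^2\big).\tag{4.4}$$

Let $k<l$ be new. We split $B(x_k,x_l)$ according to $H=H_n\oplus H_n^\perp$. By (4.2) and (4.3), the contribution of $H_n$ equals
$$2c\big(\langle h_k-h_l,g_k-g_l\rangle+\langle h_k,h_l\rangle\big).$$
Since $h_k-g_k$ and $h_l-g_l$ are multiples of $e_k$ and $e_l$, (4.4) shows that this is at least
$$c\big(\|g_k\|^2+\|g_l\|^2\big)=\|\xi_k\|^2+\|\xi_l\|^2.$$
By the choice of $f_k$ and $f_l$, (4.4) also applies to $b_k+\xi_k$ and $b_l+\xi_l$. So the contribution of $H_n^\perp$ is at least
$$(\kappa-1)\big(\|b_k\|^2+\|b_l\|^2\big)-\|\xi_k\|^2-\|\xi_l\|^2.$$
Hence $B(x_k,x_l)\ge0$. Finally, (4.2) and (4.3) give
$$B(x_k,p)=c\|g_k\|^2+(2\kappa-1)\|b_k\|^2\ge0.$$

*Step 3: extension to $H$.* Take $A$ from Lemma 2.4 for this $Y$, and put $E=A$ on $H\setminus Y$. By Step 2, (2.8) and (2.9), inequality (2.3) holds on all of $H$. Thus $T=I-E$ is $(\kappa,\kappa-1)$-generalized hybrid and $Tp=p$. Applied to $T$, the method produces exactly the points $x_1,\dots,x_n$.

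*Step 4: the residuals.* Let $k$ be new. The coordinates of $w_k-Sw_k$ sum to zero, so $\sum_{j\le k}\langle h_k,e_j\rangle=-2\rho$. By the Cauchy–Schwarz inequality,
$$4\rho^2\le\Big(\frac{k-1}\kappa+1\Big)\big(\kappa\|g_k\|^2+\langle h_k,e_k\rangle^2\big).$$
The last factor equals $\|h_k\|^2+\|\xi_k\|^2$, which is at most $\|Ex_k\|^2$. Since $k-1\le N$ and $\rho^2=R^2/(N+1)$, we obtain (4.1) for new $k$, and hence for all $k$. ∎

Define
$$\mathcal E(N,\kappa)=\inf\,\sup_T\|x_{N+1}-Tx_{N+1}\|.$$
The infimum is over all deterministic methods with $N$ evaluations. The supremum is over all $(\kappa,\kappa-1)$-generalized hybrid mappings $T:H\to H$ having a fixed point within distance $1$ of $u$. Combining Theorem 4.1 with Lemma 3.2, we determine the size of this quantity in both variables.

**Theorem 4.2.** *Let $H$ be infinite-dimensional. For all $\kappa\ge1$ and $N\in\mathbb N$,*
$$\frac{2\sqrt\kappa}{\sqrt{(N+1)(N+\kappa)}}\le\mathcal E(N,\kappa)\le\min\left\{\frac2{\sqrt N},\ \frac{2\sqrt\kappa}N\Big(1+71\Big(\frac\kappa N\Big)^{1/7}\Big)\right\}.$$
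*In particular, $\mathcal E(N,\kappa)$ lies between two positive absolute multiples of $\min\{N^{-1/2},\sqrt\kappa/N\}$, and $N\mathcal E(N,\kappa)/\sqrt\kappa\to2$ as $N/\kappa\to\infty$.*

*Proof.* The lower bound is Theorem 4.1.

Let $p\in F(T)$ with $\|u-p\|\le1$. The iterates $v_1=u$, $v_{k+1}=\frac12(v_k+Tv_k)$ satisfy
$$\|v_{k+1}-p\|^2\le\|v_k-p\|^2-\tfrac14\|Ev_k\|^2.$$
So the best of $v_1,\dots,v_N$ has residual at most $2/\sqrt N$.

Put $t=(\kappa/N)^{1/7}$. If $t>\frac12$, then $\sqrt{N/\kappa}<12<1+71t$, and the second upper bound follows from the first.

If $t\le\frac12$, apply Lemma 3.2 with
$$\theta=t^5/\kappa,\qquad m=\lceil Nt\rceil,\qquad n=N+1-m.$$
This uses $N$ evaluations. We have $(1-t)N\le n\le N$, $L=\kappa t^{-4}\ge2\kappa$ and $\theta m\ge1/t$. By (3.6) and (3.9),
$$\|z-Tz\|^2\le\frac{4\kappa}{N^2}\cdot\frac{(1+8t)(1+64t)}{(1-t)^3}.$$
On $[0,\frac12]$ we have $(1-t)^{-3}\le1+14t$ and $(1+8t)(1+14t)\le1+78t$. Since $(1+78t)(1+64t)\le(1+71t)^2$, the second upper bound follows. The last assertions are immediate from the two-sided estimate. ∎

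**Remark.** Our rates concern the residual $\|z_n-Tz_n\|$ and not the distance $\|z_n-Pu\|$. The upper bound in Theorem 3.3 holds for every $(\alpha,\beta)$, while its optimality is asserted only for $\alpha-\beta=1$ and $\alpha\ge1$. For $\kappa>1$, the exact value of $\mathcal E(N,\kappa)$ at finite $N$ is not determined here.
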